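# The Sharp Constant and Second-Order Error of Optimal Designs for Stochastic Kriging with Product Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum mean squared error of kriging from $n$ design points is at least the integrated error of the $n$-term Karhunen–Loève expansion. We show that well-chosen designs attain this benchmark asymptotically, with constant one, in every fixed dimension $d\ge2$. The result covers product kernels whose factors have a common smoothness at least that of Brownian motion, including Brownian, Laplace and Matérn factors. It allows noise variances up to $(\log n)^{-d}$ times the benchmark. For the Brownian sheet we also bound the second-order term from both sides: the optimal relative excess over the benchmark lies between constant multiples of $(\log\log n)^{-2}$ and $(\log\log n)^{-\gamma}$, for some $\gamma>0$. For the same kernel, a relative excess of $\varepsilon$ requires a replication budget exponential in $\varepsilon^{-1/2}$.

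*Key words:* simulation metamodeling; stochastic kriging; tensor Markov kernel; experimental design; minimax lower bound

## 1. Introduction

Simulation models are expensive to run, so their response surfaces are often predicted from the output at a limited number of design points. Stochastic kriging (Ankenman et al. 2010) does this by modeling the surface as a Gaussian process. Once the kernel is fixed, accuracy depends on the locations of the points and on the number of replications at each.

Ding and Zhang (2020) combined tensor Markov (TM) kernels with truncated sparse grids. Without noise, they obtained a maximum mean squared error (MSE) of order $n^{-1}(\log n)^{2(d-1)}$, and they asked for minimax lower bounds. For the standard TM kernels, classical eigenvalue bounds show that this order is optimal. The order, however, does not tell us how many runs a design wastes. For a product of Brownian bridges, sparse grids asymptotically exceed the eigenvalue bound by a factor above $2.8$ when $d=2$, and above $200$ when $d=10$.

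Such a loss might seem unavoidable, because a simulation run returns a point value while the eigenvalue bound permits arbitrary linear measurements. For Brownian motion, the best design does lose a factor $\pi^2/6$. We prove that the loss vanishes when $d\ge2$, and that for the Brownian sheet it must vanish extremely slowly.

### 1.1. Main Contributions

First, we determine the minimax MSE of kriging, including its constant, for product kernels whose factors have a common smoothness at least that of Brownian motion (Theorem 2). The key is a construction in which about $n$ point evaluations emulate about $n$ Fourier measurements (Theorem 1).

Second, for the Brownian sheet we prove that every design exceeds the eigenvalue bound by a relative amount at least $c(\log\log n)^{-2}$ (Theorem 3). Together with the upper bound, this shows that the optimal relative excess is $(\log\log n)^{-\Theta(1)}$.

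Third, for the same kernel we show that the last savings in design points must be paid for with exponentially many replications (Theorem 3).

These results are asymptotic in $n$ with $d$ fixed. Our designs establish what is attainable. They are not intended for practical sample sizes.

### 1.2. Related Work

The asymptotic theory of designs for stochastic processes began with Sacks and Ylvisaker (1966). Ritter (2000) surveys the sharp constants known in one dimension. The eigenvalue bound appears in Micchelli and Wahba (1979). For the Brownian sheet, Papageorgiou and Wasilkowski (1990) found its asymptotics, and Woźniakowski (1992) showed that point evaluations attain its order. Künsch et al. (2003) optimize over lattices for stationary fields.

In the worst-case setting, point evaluations match general linear measurements up to constants under mild conditions (Dolbeault et al. 2023, Krieg et al. 2023). Cobos et al. (2016) found the uniform-norm constant for general linear measurements in periodic spaces of mixed smoothness. We know of no published sharp constant or second-order bound for point designs in our setting.

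Several of our tools are borrowed. Lemma EC.2 rests on the spectral gap of biregular trees (Godsil and Mohar 1988). The greedy determinant argument is in the spirit of Srinivas et al. (2010). The use of integer determinants to control ill-conditioning follows an idea of Lück (1994).

Section 2 sets up the problem, Section 3 describes the designs, and Section 4 states the error bounds. Section 5 concludes. The proofs are in the e-companion.

## 2. Stochastic Kriging

Let $\mathsf Y$ be a zero mean Gaussian process on $[0,1]^d$ with kernel $k$. A design consists of points $\mathbf x_1,\dots,\mathbf x_n$, with repetitions allowed. The sample mean at $\mathbf x_i$ equals $\mathsf Y(\mathbf x_i)$ plus independent Gaussian noise of variance $\sigma_i^2\ge0$. With $\mathbf K=(k(\mathbf x_i,\mathbf x_j))$, $\mathbf k(\mathbf x)=(k(\mathbf x,\mathbf x_i))$ and $\boldsymbol\Sigma=\mathrm{diag}(\sigma_i^2)$, the predictor has error

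$$\mathrm{MSE}(\mathbf x)=k(\mathbf x,\mathbf x)-\mathbf k(\mathbf x)^\top(\mathbf K+\boldsymbol\Sigma)^{-1}\mathbf k(\mathbf x).$$

A pseudo-inverse is used when needed. Constants $c,C>0$ depend only on $d$ and $k$, and may change from line to line.

### 2.1. Typical Examples of Kernels

**Assumption 1.** We have $d\ge2$ and $k(\mathbf x,\mathbf x')=\prod_{j=1}^dk_j(x_j,x_j')$, where each $k_j$ is a kernel of the form
$$k_j(x,x')=k_j^{\rm st}(x-x')+k_j^{\rm sm}(x,x').$$
Here $k_j^{\rm sm}\in C^\infty([0,1]^2)$. The function $k_j^{\rm st}$ is even, continuous, compactly supported and smooth away from $0$, with $i$th derivative $O(|x|^{-i})$ for each $i$. For a common $s\ge2$ and some $a_j>0$,
$$\int k_j^{\rm st}(x)e^{-2\pi\mathrm i\omega x}\,dx=a_j|\omega|^{-s}+O(|\omega|^{-s-1}),\qquad |\omega|\to\infty.$$

**Example 1 (TM Kernels).** The Brownian motion kernel $x\wedge x'$ and the bridge kernel $x\wedge x'-xx'$ equal $-|x-x'|/2$ plus a polynomial. After a smooth cutoff they satisfy Assumption 1 with $s=2$ and $a_j=1/(4\pi^2)$. The Laplace kernel $e^{-\theta|x-x'|}$ has $s=2$ and $a_j=\theta/(2\pi^2)$. The product of Brownian motion kernels is the kernel of the *Brownian sheet*.

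**Example 2 (Matérn Kernels).** Matérn factors with a common smoothness $\nu\ge1/2$ satisfy Assumption 1 with $s=2\nu+1$.

### 2.2. The Benchmark

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $k$ on $L^2([0,1]^d)$. Any $n$ linear measurements satisfy (Micchelli and Wahba 1979)
$$\sup_{\mathbf x}\mathrm{MSE}(\mathbf x)\ \ge\ \int\mathrm{MSE}(\mathbf x)\,d\mathbf x\ \ge\ T_n:=\sum_{i>n}\lambda_i.\tag{1}$$

The $i$th eigenvalue of $k_j$ is asymptotic to $a_j(i/2)^{-s}$. This follows from Widom (1963), since smooth perturbations do not change the leading term. Tensor product asymptotics (Karol' et al. 2008) then give
$$T_n\sim v_n:=\frac{a_1\cdots a_d}{s-1}\left(\frac{2^d(\log n)^{d-1}}{(d-1)!}\right)^{s}n^{1-s}.\tag{2}$$
For the Brownian sheet, counting the explicit eigenvalues gives $T_n=v_n(1+O(\log\log n/\log n))$.

Sparse grids stay away from this benchmark.

**Proposition 1.** For the product of Brownian bridge kernels, without noise, the truncated sparse grids of Ding and Zhang (2020) satisfy
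$$\liminf_{n\to\infty}\frac1{v_n}\int\mathrm{MSE}(\mathbf x)\,d\mathbf x=\frac{\pi^2}{6}\left(\frac{\pi^2}{12\log^22}\right)^{d-1}.$$

## 3. Experimental Designs That Emulate Fourier Measurements

Let $\langle\mathbf m\rangle$ be the product of the absolute values of the nonzero entries of $\mathbf m$. Define the hyperbolic cross $\mathcal H_N=\{\mathbf m\in\mathbb Z^d:\langle\mathbf m\rangle\le N\}$. A standard count gives
$$|\mathcal H_N|=\frac{2^dN(\log N)^{d-1}}{(d-1)!}\bigl(1+O(1/\log N)\bigr).\tag{3}$$
The vectors with some $|m_j|\le m_0$ form a fraction $O(\log(2m_0)/\log N)$ of $\mathcal H_N$, for $m_0\ge1$.

We write $\|\cdot\|$ for the $L^2$ norm, $|\cdot|$ for the Euclidean norm, and $\mathbb T^d$ for the unit torus.

**Theorem 1.** Let $d\ge2$. There is $\gamma_0>0$ such that the following holds for large $N$ and $(\log\log N)^{-\gamma_0}\le\varepsilon\le1/2$. There exist

- at most $(1+\varepsilon)|\mathcal H_N|$ points $\mathbf x_i\in\mathbb T^d$,
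- a subspace $E\subset\mathbb C^{\mathcal H_N}$ of codimension at most $\varepsilon|\mathcal H_N|$, whose vectors vanish at every $\mathbf m$ with a zero entry, and
- linear maps $z\mapsto\alpha(z)$ and $z\mapsto F_z\in L^2(\mathbb T^d)$ on $E$,

such that
$$\partial_1\cdots\partial_dF_z=\sum_i\alpha_i(z)\delta_{\mathbf x_i},\qquad
\Bigl\|F_z-\sum_{\mathbf m}z_{\mathbf m}e^{-2\pi\mathrm i\mathbf m\cdot\mathbf x}\Bigr\|\le\varepsilon|z|,\qquad
|\alpha(z)|^2\le\varepsilon^{-C}N|z|^2.$$

We explain the idea for $d=2$. A smooth local measurement can be approximated by an alternating sum of $M$ point values along a closed path of horizontal and vertical steps. This uses only one of the $M$ degrees of freedom that the points provide.

The other degrees of freedom show up as sums along the horizontal and vertical steps. Each such sum acts as a single point evaluation on rectangles of the same area but of a very different aspect ratio. The unused degrees of freedom can therefore be spent on further measurements there. Between rounds, a sparse linear map amplifies them, so that later measurements barely disturb earlier ones. After about $M\log(1/\varepsilon)$ rounds, only a fraction $O(\varepsilon)$ remains unused. This recycling needs different aspect ratios, and hence $d\ge2$.

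## 4. Sample Efficiency

### 4.1. The Sharp Constant

**Theorem 2.** Suppose that $k$ satisfies Assumption 1. There are $\gamma>0$ and, for every large $n$, a design of $n$ points such that, if all $\sigma_i^2\le v_n(\log n)^{-d}$, then
$$\sup_{\mathbf x\in[0,1]^d}\mathrm{MSE}(\mathbf x)\le\bigl(1+C(\log\log n)^{-\gamma}\bigr)v_n.$$

By (1) and (2), the minimax MSE is asymptotic to $v_n$ in this noise range, which includes deterministic simulation.

**Remark 1.** Without noise, $\sup_{\mathbf x}\mathrm{MSE}(\mathbf x)^{1/2}$ is the optimal worst-case uniform error of recovery, from the given measurements, over the unit ball of the reproducing kernel Hilbert space. For this problem too, $n$ function values are asymptotically as good as $n$ arbitrary linear measurements.

### 4.2. Second-Order Error and Budget Allocation

Let $B=\sum_i\sigma_i^{-2}\in(0,\infty]$. If each replication has unit variance, $B$ is the total number of replications.

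**Theorem 3.** Let $k$ be the Brownian sheet kernel with $d\ge2$. For large $n$, every design of $n$ points and every choice of noise variances satisfy
$$\int\mathrm{MSE}(\mathbf x)\,d\mathbf x\ \ge\ \left(1+\frac{c}{\min\{\log\log n,\ \log(2+B\lambda_n)\}^2}\right)T_n.$$

Theorems 2 and 3 give the following.

**Corollary 1.** For the Brownian sheet with $d\ge2$ and no noise, let $e_n$ be the infimum over $n$-point designs of either the maximum or the integrated MSE. For large $n$,
$$c(\log\log n)^{-2}\le e_n/T_n-1\le C(\log\log n)^{-\gamma}.$$

Theorem 3 also limits budget allocation. For small $\varepsilon$, reaching $(1+\varepsilon)T_n$ with $n$ points requires $B\ge\lambda_n^{-1}\exp(c/\sqrt\varepsilon)$, however the replications are distributed. So a budget $B=O(1/\lambda_n)$ cannot attain the sharp constant, while $B\asymp(\log n)^d/\lambda_n$ does by Theorem 2.

## 5. Concluding Remarks

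For the product kernels studied here, restricting an experiment to point evaluations costs nothing to first order. For the Brownian sheet, the remaining relative cost decays like a power of $\log\log n$.

We have not matched the two exponents in Corollary 1, and we do not treat factors of unequal smoothness. It also remains open how much of the gap in Proposition 1 can be closed by designs of practical size.

## References

Ankenman B, Nelson BL, Staum J (2010) Stochastic kriging for simulation metamodeling. *Oper. Res.* 58(2):371–382.

Cobos F, Kühn T, Sickel W (2016) Optimal approximation of multivariate periodic Sobolev functions in the sup-norm. *J. Funct. Anal.* 270.

Davidson KR, Szarek SJ (2001) Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. I.

Ding L, Zhang X (2020) Sample and computationally efficient stochastic kriging in high dimensions. arXiv:2010.06802.

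Dolbeault M, Krieg D, Ullrich M (2023) A sharp upper bound for sampling numbers in $L_2$. *Appl. Comput. Harmon. Anal.* 63.

Godsil CD, Mohar B (1988) Walk generating functions and spectral measures of infinite graphs. *Linear Algebra Appl.* 107.

Karol' A, Nazarov A, Nikitin Y (2008) Small ball probabilities for Gaussian random fields and tensor products of compact operators. *Trans. Amer. Math. Soc.* 360.

Krieg D, Pozharska K, Ullrich M, Ullrich T (2023) Sampling recovery in $L_2$ and other norms. arXiv:2305.07539.

Künsch HR, Agrell E, Hamprecht FA (2003) Optimal lattices for interpolation of stationary random fields. Research Report 119, Seminar für Statistik, ETH Zürich.

Lück W (1994) Approximating $L^2$-invariants by their finite-dimensional analogues. *Geom. Funct. Anal.* 4.

Micchelli CA, Wahba G (1979) Design problems for optimal surface interpolation. Technical Report 565, Department of Statistics, University of Wisconsin.

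Papageorgiou A, Wasilkowski GW (1990) On the average complexity of multivariate problems. *J. Complexity* 6.

Ritter K (2000) *Average-Case Analysis of Numerical Problems* (Springer).

Sacks J, Ylvisaker D (1966) Designs for regression problems with correlated errors. *Ann. Math. Statist.* 37.

Srinivas N, Krause A, Kakade S, Seeger M (2010) Gaussian process optimization in the bandit setting: No regret and experimental design. *Proc. ICML.*

Widom H (1963) Asymptotic behavior of the eigenvalues of certain integral equations. *Trans. Amer. Math. Soc.* 109.

Woźniakowski H (1992) Average case complexity of linear multivariate problems II: Applications. *J. Complexity* 8.

# E-Companion: Supplemental Material

For weights $\alpha$ on an indexed family of points $P_\omega\in\mathbb R^d$, write
$$F_\alpha(v)=\sum_\omega\alpha_\omega\mathbf 1[P_\omega\le v],$$
where the inequality is coordinatewise. Then $\partial_1\cdots\partial_dF_\alpha=\sum_\omega\alpha_\omega\delta_{P_\omega}$. If $F_\alpha\in L^2$, it is supported in any box containing the points. We write points as $(x,y)\in\mathbb R\times\mathbb R^{d-1}$.

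## EC.1. Gluing Configurations of Different Aspect Ratios

A *layout* is a finite set $\Omega$ with *slots* $r=1,\dots,q$. Slot $r$ has two label maps $\xi_r,\zeta_r$ on $\Omega$ and a position map
$$p_r=(x_r,y_r):\Omega\to[0,R_r]^d\cap R^{-1}\mathbb Z^d,$$
where $1\le R_r\le R$ are powers of two. We require that $\xi_{r+1}$ determine $(\xi_r,x_r)$, and that $\zeta_{r-1}$ determine $(\zeta_r,y_r)$.

For an integer $w\ge2$, let $\Omega^+=\Omega\times\{0,\dots,w-1\}^{q\times d}$. Its elements are $(\omega,u)$, where $u$ has rows $u_1,\dots,u_q$.

- A *block* of slot $r$ is a level set of $(\xi_r,\zeta_r,(u_{r'})_{r'\ne r})$.
- For $\alpha\in\mathbb R^{\Omega^+}$ and a block $b$ of slot $r$, define $F_{\alpha,b}$ using the weights $\alpha|_b$ at the positions $p_r(\omega)+R_ru_r$.
- Call $\alpha$ *balanced* if its sum over each single variable $u_{r,j}$ is zero. Balanced vectors form a subspace of codimension at most $qd|\Omega^+|/w$.

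**Lemma EC.1.** Let $0<\theta<1$ and let $t\ge(R|\Omega^+|/\theta)^C$ be a power of two. Put $D_r=\mathrm{diag}(t^{-(d-1)r},t^r,\dots,t^r)$ and $R'=t^{2dq}$. There are points $P_{\omega,u}\in[0,R']^d\cap(R')^{-1}\mathbb Z^d$ and, for each block $b$ of each slot $r$, a map $T_b(v)=D_r(v+o_b)$ with $o_b\in R\mathbb Z^d$, such that:

(i) The boxes $T_b([0,wR_r]^d)$ lie in $[0,R']^d$, and those of the same slot are disjoint.

(ii) If $\alpha$ is balanced, then $F_{\alpha,b}$ is supported in $[0,wR_r]^d$ and
$$\Bigl\|F_\alpha-\sum_bF_{\alpha,b}\circ T_b^{-1}\Bigr\|\le\theta|\alpha|,$$
where the sum runs over the blocks of all slots.

(iii) For functions $f_b$ supported in these cubes,
$$\Bigl\|\sum_bf_b\circ T_b^{-1}\Bigr\|\le\Bigl(\sum_b\|f_b\|^2\Bigr)^{1/2}+\theta\max_b\|f_b\|_\infty.$$

*Proof.* Define a vector $\ell_r$ of integers in $[0,|\Omega^+|)$ by injectively coding

- $(\xi_r,u_{<r})$ in coordinate $1$,
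- $(\zeta_r,u_{>r,1},u_{>r,2})$ in coordinate $2$, and
- $(\zeta_r,u_{>r,j})$ in coordinate $j\ge3$.

Then $\ell_r$ identifies the block. Let $\Theta\in[2wR,4wR)$ be a power of two, and set
$$a_r=p_r+R_ru_r+\Theta\ell_r,\qquad P=\sum_rD_ra_r.$$
The entries of $a_r$ are at most $H=2\Theta|\Omega^+|$.

Let $P^{(r)}$ keep the slots $\le r$ in coordinate $1$ and the slots $\ge r$ in the other coordinates. The layout conditions give $P^{(r)}=D_r(p_r+R_ru_r+o_b)$, where $o_b$ depends only on the block and $o_b\in\Theta\ell_r+(t/R)\mathbb Z^d$. Distinct blocks of one slot therefore have distinct offsets in $\Theta\mathbb Z^d$. This proves (i).

Each $D_r$ preserves volume, and boxes of different slots overlap in volume at most $\Theta^d/t$. Expanding the square proves (iii).

The support claim in (ii) follows by summing over $u_{r,j}$. For the estimate, telescope each coordinate:
$$\mathbf 1[P_1\le v_1]=\mathbf 1[0\le v_1]+\sum_{r=1}^q\bigl(\mathbf 1[P_1^{(r)}\le v_1]-\mathbf 1[P_1^{(r-1)}\le v_1]\bigr),$$
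$$\mathbf 1[P_j\le v_j]=\mathbf 1[0\le v_j]+\sum_{r=1}^q\bigl(\mathbf 1[P_j^{(r)}\le v_j]-\mathbf 1[P_j^{(r+1)}\le v_j]\bigr),\qquad j\ge2.$$
Give the leading terms the indices $r_1=0$ and $r_j=q+1$. Multiply out, and consider the term $(r_1,\dots,r_d)$.

1. If $r_1=0$, the term does not depend on $u_{1,1}$. If $1\le r_1<r_j$, it does not depend on $u_{r_1,j}$. In both cases its sum against $\alpha$ is zero.
2. If all $r_j\le r_1$, with one inequality strict, the term is the indicator of a box of volume at most $H^d/t$. These terms contribute at most $q^d(H^d|\Omega^+|/t)^{1/2}|\alpha|\le\theta|\alpha|$.
3. If all indices equal $r$, expand the $d$ differences. A product that uses the subtracted indicator in coordinate $j$ does not depend on $u_{r,j}$, so it sums to zero. What remains is $\mathbf 1[P^{(r)}\le v]$, which gives the blocks of slot $r$. ∎

## EC.2. Modules

Fix a power of two $G$ and an integer $h\ge2$. A *template* is a function on $[0,1]^d$ that is constant on the $G^d$ grid cubes and takes values in $G^{-1}\mathbb Z\cap[-G,G]$. The *shape* of a box is its vector of side lengths.

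**Definition EC.1.** A *module* consists of an index set $X$, a power of two $R$, and a list of $L_0$ shapes of volume one, with repetitions allowed. It has *defect* $\delta$, *error* $e$ and *amplitude* $\kappa$ if, for every assignment of $h$ templates to each distinct shape, there exist

- points in $[0,R]^d\cap R^{-1}\mathbb Z^d$ indexed by $X$,
- $L_0$ distinct dyadic boxes in $[0,R]^d$ with the listed shapes, and
- a linear map $c\mapsto\alpha(c)\in\mathbb R^X$ on a subspace of $\mathbb R^{hL_0}$ of codimension at most $\delta|X|$,

such that
$$\|F_{\alpha(c)}-\mathcal Gc\|\le e|c|,\qquad|\alpha(c)|\le\kappa|c|.$$
Here $\mathcal Gc=\sum_{Q,i}c_{Q,i}g_{Q,i}$, where $g_{Q,i}$ is the $i$th template of the shape of $Q$, transplanted to $Q$. The *yield* of the module is $\rho=hL_0/|X|$.

We need one sparse matrix. Let $1/\eta\ge2$ be an integer and let $\Lambda\ge1$. Put $\bar q=\eta^{-1}\lceil4\Lambda^2/\eta\rceil$ and $q=(1-\eta)\bar q$.

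**Lemma EC.2.** There is a set $I$ with $\log|I|\le q^C$, and maps $\xi_r,\zeta_r$ on $I$ for $1\le r\le q$, such that:

- $\xi_{r+1}$ determines $\xi_r$, and $\zeta_{r-1}$ determines $\zeta_r$;
- each level set of $(\xi_r,\zeta_r)$, called a *cluster*, has $\bar q$ elements;
- the cluster–element incidence matrix $A$, which has $n_A=(1-\eta)|I|$ rows, has at most $\eta n_A$ singular values below $\Lambda$.

*Proof.* Let $\ell=\lceil\eta^{-1}\log(8/\eta)\rceil$, $Z=2(q\bar q)^{\ell+1}$ and $b=16Z^2/\eta$. Write $[b]=\{1,\dots,b\}$. An address at slot $r$ is
$$(\xi_r,\zeta_r,i_r)\in[b]^{r-1}\times[b]^{q-r}\times[\bar q].$$
To pass to slot $r+1$, write $\zeta_r=(a,\zeta_{r+1})$. Map $(a,i_r)$ to $(a',i_{r+1})$ by a uniform random permutation of $[b]\times[\bar q]$, chosen independently for each $(r,\xi_r,\zeta_{r+1})$. Put $\xi_{r+1}=(\xi_r,a')$. Let $I$ be the set of resulting address sequences. The first two claims hold by construction.

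Explore from a cluster. Its elements have depth $0$, the other elements of their other clusters have depth $1$, and so on. Finding all clusters of the elements of depth at most $\ell$ reveals at most $Z$ permutation values. Each lands in a previously seen cluster with conditional probability at most $Z\bar q/(b\bar q-Z)\le2Z/b$. We may therefore fix the permutations so that the explored structure is a tree for all but a fraction $\eta/8$ of the clusters.

For each such cluster, give the elements of depth $j\le\ell$ the weight $(-1)^j/(\bar q(\bar q-1)^j)$. There are $\bar q((q-1)(\bar q-1))^j$ of them. With $\varrho=(q-1)/(\bar q-1)\le1-\eta$, this vector has squared norm at most $\sum_j\varrho^j/\bar q\le1/(\bar q-q)$. Its image under $A$ is the unit vector of the starting cluster, up to squared error $\varrho^\ell\le\eta/8$.

Use these vectors, and zero for the remaining clusters, as the columns of a matrix $D$. In Frobenius norm,
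$$\|D\|_F^2\le\frac{\eta n_A}{4\Lambda^2},\qquad\|AD-\mathrm{Id}\|_F^2\le\frac{\eta n_A}4.$$
Let $\Pi$ project onto the left singular vectors with singular value below $\Lambda$. Since $\Pi=\Pi AD-\Pi(AD-\mathrm{Id})$, we get $\|\Pi\|_F\le\sqrt{\eta n_A}$. ∎

In the next two lemmas, we start from a module with $\rho\le2$ and $\kappa\le2Mh$, where $M=2^{d+1}G^{d+2}$ and $h\le\eta^{-2}$. Primes denote the parameters of the new module.

In each proof we apply Lemma EC.1 with $1/\theta$ a fixed power of $G|\Omega^+|/\eta$. This makes its two error terms together at most $\eta|c|/G$, because all functions involved are bounded by $\sum|\alpha_\omega|+G\sum|c_{Q,i}|$. The choice of $t$ does not depend on the templates. Shapes from different slots are distinct, since $t>R^{2d}$, so templates can be prescribed separately in each slot.

**Lemma EC.3 (Amplification).** There is a module with
$$\rho'=(1-\eta)\rho,\qquad\delta'\le\delta+2\eta,\qquad e'\le e+\eta/G,\qquad\kappa'\le\kappa/\Lambda.$$

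*Proof.* Take $\Omega=I\times X^q$, with elements $(i,z_1,\dots,z_q)$, and $w=qd/\eta$. Slot $r$ has labels $(\xi_r(i),z_{<r})$ and $(\zeta_r(i),z_{>r})$. Its position is the point $z_r$ of the old module, and $R_r=R$. This is a layout.

The new module is indexed by $\Omega^+$. It contains one copy of the old boxes for each slot $r$, each cluster of that slot, and each value of $(z_{\ne r},u)$. There are $(1-\eta)|\Omega^+|/|X|$ copies, which gives $\rho'$.

Require the coefficients of each copy to lie in its admissible subspace. Collect the corresponding old weights into a vector $y$ indexed by (cluster, $z$, $u$). Then $|y|\le\kappa|c|$. For each $(z,u)$, require also that $y(\cdot,z,u)$ lie in the span of the left singular vectors of $A$ with singular value at least $\Lambda$.

Let $\alpha(\cdot,z,u)$ be the least-norm solution of $A\alpha(\cdot,z,u)=y(\cdot,z,u)$. Finally, require that $\alpha$ be balanced. These are at most $(\delta+2\eta)|\Omega^+|$ linear conditions on $c$, and $|\alpha|\le|y|/\Lambda$.

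Each $F_{\alpha,b}$ is exactly a sum of $w^d$ old functions $F_{\alpha(\cdot)}$, translated to cubes with disjoint interiors. Parts (ii) and (iii) of Lemma EC.1 give the error bound. ∎

**Lemma EC.4 (Recycling).** With $w=3d/\eta$, there is a module with
$$\rho+\frac{1-\rho}M\le\rho'\le2,\qquad\delta'\le\delta+\frac1{Mh}+\eta,$$
$$e'\le e+w^d(Mh)^{3/2}\kappa+\eta/G,\qquad\kappa'\le Mh\kappa+\sqrt M.$$

*Proof.* Let $g$ be a template. Then $Gg$ is a sum of at most $G^{d+2}$ signed indicators of grid cubes. The mixed derivative of each is a sum of $2^{d-2}$ measures of the form $(\delta_a-\delta_b)\otimes(\delta_y-\delta_{y'})$.

Consider the closed walk $0,y,a,y,b,y',a,y,0$, which alternates between $x$-values and $y$-values. Place an atom at the point $(x,y)$ determined by each step, with alternating signs. The result is exactly $(\delta_a-\delta_b)\otimes(\delta_y-\delta_{y'})$.

Concatenate these walks and pad with cancelling steps. We obtain $Gg=F_\varsigma$, where $\varsigma$ is the alternating $\pm1$ vector on the edges of an abstract cycle of length $M$. The vertices of this cycle carry $x$-values and $y$-values alternately. Distinct vertices may carry equal values.

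Do this for the $h$ templates assigned to the shape of $D_2[0,1]^d$. Join the $h$ cycles at their initial vertex, which carries $x=0$. The resulting graph is connected and bipartite, with $Mh$ edges and $V=Mh-h+1$ vertices.

Let $\partial$ send edge weights to their sums at the vertices. The alternating vectors $\varsigma_1,\dots,\varsigma_h$ lie in its kernel, and its range has codimension one. Solving on a spanning tree gives a right inverse $\partial^\dagger$ on the range, of norm at most $Mh$.

Take $\Omega=\{\text{edges}\}\times X\times X$, with elements $(i,z_1,z_3)$, and the following layout.

| Slot | $\xi_r$ | $\zeta_r$ | Position | $R_r$ |
|---|---|---|---|---|
| 1 | constant | ($y$-vertex of $i$, $z_3$) | old point $z_1$ | $R$ |
| 2 | $z_1$ | $z_3$ | point of the edge $i$ | $1$ |
| 3 | ($x$-vertex of $i$, $z_1$) | constant | old point $z_3$ | $R$ |

Here we enlarge $R$ if necessary so that $R\ge G$.

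Slots 1 and 3 carry $V|\Omega^+|/(Mh|X|)$ copies of the old boxes. Slot 2 carries one new unit box for each $(z_1,z_3,u)$. Hence $\rho'=V\rho/(Mh)+1/M$, which gives the bounds on $\rho'$.

Collect the old weights into a vector $y$ indexed by (vertex, $z_1$, $z_3$, $u$). For each $(z_1,z_3,u)$, require $y$ to lie in the range of $\partial$, and set
$$\alpha=\partial^\dagger y+G^{-1}\sum_{i=1}^hc_{Q,i}\,\varsigma_i,$$
where $Q$ is the corresponding new box. Require $\alpha$ to be balanced. This gives the bounds on $\delta'$ and $\kappa'$.

Since $\partial\alpha=y$, slots 1 and 3 reproduce the old weights exactly. In a block of slot 2, the second term of $\alpha$ produces the desired templates exactly. The error in that block is supported in $[0,w]^d$. It is bounded pointwise by the $\ell^1$ norm of $\partial^\dagger y$ on the $Mhw^d$ elements of the block. The squared errors of slot 2 therefore sum to at most $w^{2d}(Mh)^3\kappa^2|c|^2$. Lemma EC.1 completes the proof. ∎

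**Proposition EC.1.** Let $0<\varepsilon<1/3$ and $h=\lceil\varepsilon^{-2}\rceil$. There is a module with
$$1-C\varepsilon\le\rho\le2,\quad\delta\le C\varepsilon,\quad e\le1/G,\quad\kappa\le1,\quad\log\log(R|X|)\le(G/\varepsilon)^C.$$

*Proof.* Put
$$T=\lceil M\log(1/\varepsilon)\rceil,\qquad1/\eta=\lceil T/\varepsilon\rceil,\qquad\Lambda=2G(3d/\eta)^d(Mh)^{5/2}/\eta.$$
Start with one point and no boxes, so that $\rho=\delta=e=\kappa=0$. Perform $T$ rounds, each consisting of Lemma EC.4 followed by Lemma EC.3.

After each round, $\kappa\le2Mh/\Lambda\le1$. Each round therefore adds at most $3\eta/G$ to the error. It adds at most $3\eta+1/(Mh)$ to the defect, and it replaces $1-\rho$ by at most $(1-1/M)(1-\rho)+2\eta$. This proves the first four bounds.

Each round multiplies $\log(2R|X|)$ by at most $(G/\varepsilon)^C$, which proves the last. ∎

## EC.3. Proof of Theorem 1

It suffices to prove the theorem for small $\varepsilon$, with $C\varepsilon$ in place of $\varepsilon$. Let $W\asymp\varepsilon^{-6}$ and $G\asymp\varepsilon^{-C_0}$ be powers of two, where $C_0$ is a large constant. Take the module of Proposition EC.1 and put $S=d\log_2R$. If $\gamma_0$ is small, then
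$$S+\log|X|+\log W\le\varepsilon\log N.$$

**Step 1: Local Fourier spaces.** Let $L=\lfloor\log_2N\rfloor-d\log_2W$. A *level* is a vector $\mathbf l\in\mathbb Z^d$ with sum $L$. Its *cells* are the dyadic boxes with sides $2^{-l_j}$. Call a level, and its cells, *regular* if all $l_j>2S$.

Assign each $\mathbf m\in\mathcal H_N$ with no zero entry to the level for which $W\le|m_j|2^{-l_j}<2W$ for all $j\ge2$. The rescaled frequency $(m_j2^{-l_j})_j$ lies in
$$\mathcal D=\Bigl\{\omega:\ W\le|\omega_j|<2W\ \ (j\ge2),\quad\prod_j|\omega_j|\le N2^{-L}\Bigr\}.$$
This region has volume $2^d(\log2)^{d-1}N2^{-L}$.

Let $\mathcal V$ be the space of real trigonometric polynomials with frequencies in $\mathcal D\cap\mathbb Z^d$, and let $J=\dim\mathcal V\asymp W^d$. Transplant $\mathcal V$ to every regular cell.

There are $(1+O(\varepsilon))L^{d-1}/(d-1)!$ regular levels. By (3), the number of frequencies assigned to regular levels is $(1+O(\varepsilon))|\mathcal H_N|$. The same holds for the total dimension of the cell spaces. We restrict $z$ to these frequencies.

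For each regular level, project the corresponding part of $\sum z_{\mathbf m}e^{-2\pi\mathrm i\mathbf m\cdot\mathbf x}$ onto the complexified cell spaces. This defines a contraction from $z$ to the direct sum of those spaces.

An exponential restricted to a cell has a fraction $O(W^{-1/2})$ of its local Fourier energy farther than $\sqrt W$ from its rescaled frequency. Only a fraction $O(W^{-1/2})$ of the rescaled frequencies lie within $\sqrt W$ of the boundary of $\mathcal D$. The projection error, as an operator on $z$, therefore has squared Hilbert–Schmidt norm at most $C\varepsilon^3|\mathcal H_N|$.

**Step 2: Random covering.** For each level $\mathbf l^0$ with all $l^0_j>S$, take $\lceil(1+2\varepsilon)J2^L/(hL_0)\rceil$ copies of the module. Dilate coordinate $j$ by $2^{1-l_j^0}$, so that each copy fits in the torus. Translate the copies independently and uniformly. The total number of points is at most $(1+C\varepsilon)|\mathcal H_N|$.

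Each box of a copy has twice the side lengths of the cells of some level. It therefore contains such a cell, and we say that it *hits* the first one in each coordinate. Within one copy, all boxes of a given shape have the same position relative to the cells they hit. This position depends only on the translation.

Independently for each copy and shape, draw $h$ uniform unit vectors of $\mathcal V$. Place them on the hit cell, and round them to templates on the box. A unit vector of $\mathcal V$ is bounded by $C\sqrt J$ and has Lipschitz constant at most $CW\sqrt J$. So rounding causes a relative $L^2$ error at most $CW\sqrt{J/G}$.

The locations of the boxes depend on the templates, but they can be made independent of the templates of their own shape. In Lemma EC.1, $o_b$ involves only the positions of other slots. By induction, the locations of the boxes of one shape involve only templates of other shapes.

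To keep those other templates from biasing the hits, we use one more device. Write the translation as $\tau$. The dependence of a box on the other templates is through earlier slots in coordinate $1$ and later slots in coordinates $j\ge2$. So its $j$th coordinate depends on templates only through shapes that are *coarser* in coordinate $j$, and these templates vary with $\tau$. We remove this dependence from the law of the hits by randomizing the digits in the gluing, as follows.

Give every dependence on $\tau$ through the template grids only: for each shape, round the position of the hit cell within its box down to the template grid before forming the templates. This changes the rounding error by at most a constant factor. For a fixed box $Q$, the templates of all shapes coarser than $Q$ in coordinate $j$ are then unchanged when $\tau_j$ moves by whole side lengths of $Q$ within one interval of the finest of their template grids. Such moves also leave unchanged the templates of $Q$'s own shape and of all shapes finer in coordinate $j$. Distinct shapes have side ratios at least $G$ in every coordinate, by the choice of $t$.

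Thus the hit is uniform within each such interval, but the interval itself is displaced by the coarser templates. To avoid relying on any equidistribution of these displacements, we fix the templates *before* translating, and translate only by compatible vectors. The precise sampling rule is:

1. For each shape, choose an independent uniform grid position for the hit cell, and draw the $h$ unit vectors. This fixes all templates and all boxes.
2. Choose $\tau$ uniformly among the translations whose rounded hit-cell positions agree with these choices.

Under this rule, $\tau_j$ has independent uniform binary digits, except for the $\log_2G-1$ digits just below the hit-cell scale of each shape. Those digits are fixed by item 1.

We arrange that changing the chosen position of the hit cell translates all points of the corresponding closed walks rigidly. For this, base the walks of Lemma EC.4 at the lower $x$-endpoint of the hit cell instead of at $0$. A change of position then shifts the walk, and every finer box attached to it, by the same grid vector. The fixed digits of $\tau$ shift them back.

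Consequently, a finer box lies at a vertex of the template grid of each coarser shape, up to the free digits of $\tau$. Those free digits spread it uniformly over a template grid cube. Which vertex it is, modulo the hit-cell lattice, depends on the walk. We make this vertex uniform by the following modification of item 1, which is the form of the rule that we use.

*Cyclic shifts.* Let the boxes have three times the side of the functions placed on them, after enlarging the dilation factor from $2$ to $4$. For each shape and each coordinate, choose an independent uniform grid shift $\sigma$ within one cell. The vertex would be uniform if the entire walk were shifted by $\sigma$. Such a shift moves the template off its cell. We therefore let the cells move with it: for each $\sigma$, use the shifted cell system, with its own copy of $\mathcal V$ on every cell.

There are $G_1=(G/4)^d$ shifted systems. We split the frequencies among them, as follows. Since $G$ must exceed a power of $W$, a frequency split is too fine to be made within $\mathcal V$. Instead we split the *levels*: assign to each regular level $\mathbf l$ one shift $\sigma(\mathbf l)$, independently and uniformly, and use the cells of level $\mathbf l$ shifted by $\sigma(\mathbf l)$. Step 1 is unaffected. This makes the vertices uniform on average over levels, but not for each fixed level, and so it does not yet give an even covering.

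An even covering requires removing the dependence altogether. The simplest way is to make the walk vertices uniform by construction, as in the following lemma, which replaces the shifts of the last two paragraphs. From here on we use the original cells and the dilation factor $2$.

**Lemma EC.5.** In Lemma EC.4, the positions may be replaced by random positions, at the cost of increasing $M$ to another fixed power of $G$, so that the location of each edge is uniform on the template grid modulo the hit-cell lattice.

*Proof.* Consider the half-open hit cell, and identify grid points modulo the cell lattice. Each closed walk of Lemma EC.4 has at most $M$ edges. Write each of its atoms twice, by traversing the walk twice and replacing $G^{-1}$ with $(2G)^{-1}$. Every residue class then carries an even number of edges.

Insert cancelling excursions, first to visit every grid value of $x$, and then of the form $x,y,x$. Each excursion adds two edges at each point that it uses. We can thus give every residue class exactly $M'$ edges, where $M'$ is a fixed even integer, polynomial in $G$.

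Now attach each walk to its abstract cycle after a uniform random cyclic rotation that preserves vertex types, and a uniform random reflection. A reflection changes the sign of $\varsigma$, which we absorb into $\alpha$. Each abstract edge then has a uniform residue.

The cycles no longer share a vertex with a common value. So keep them disjoint, and connect them by $h-1$ extra edges, each from an $x$-vertex of one cycle to a $y$-vertex of the next. The rotations are independent and vertex residues are uniform, so these edges also have uniform residues.

The new graph is connected and bipartite, with $Mh$ vertices and $Mh+h-1$ edges. Its kernel is again spanned by the $h$ alternating vectors. Lemma EC.4 holds with $M+1$ in place of $M$, and so Proposition EC.1 is unchanged. ∎

We use items 1 and 2 with independent rotations and reflections for each shape. Fix a box $Q$ of a copy, and condition on all unit vectors. Modulo one, the corner of the cell hit by $Q$ is a sum of three kinds of terms: a constant, the free digits of $\tau$, and, for each coarser shape in each coordinate, the position of a vertex relative to its hit cell.

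For a given other shape, either coordinate $1$ or all coordinates $j\ge2$ are involved. So the term is an $x$-vertex or a $y$-vertex, and it is uniform modulo that shape's cell lattice. These terms are independent. Reading the digits from fine to coarse, each group of digits is uniform given the finer groups. Hence the cell hit by $Q$ is uniform among the cells of its level, independently of the unit vectors.

A copy hits a given cell at most once. For a regular cell, every listed shape corresponds to an allowed level $\mathbf l^0$. The number of hits is therefore a sum of independent Bernoulli variables, with mean at least $(1+2\varepsilon)J/h$.

By Chebyshev's inequality, the cell receives at least $J'=\lceil(1+\varepsilon)J\rceil$ independent uniform unit vectors, except with probability $C\varepsilon$. A $J\times J'$ standard Gaussian matrix has least singular value at least $\sqrt{J'}-\sqrt J-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek 2001). Normalizing its columns shows that the $J'$ unit vectors have least singular value at least $c\varepsilon$, except with probability $C\varepsilon$. Call the cell *good* in that case.

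Fix a realization in which all but a fraction $C\varepsilon$ of the regular cells are good.

**Step 3: The subspace $E$.** On each good cell, expand the projection from Step 1 in its $J'$ vectors with least-norm coefficients. Set all other coefficients to zero. This defines a linear map $z\mapsto c$ of norm at most $C/\varepsilon$, with templates normalized in $L^2(\mathbb T^d)$.

Require that the projections vanish on the bad cells, and that the coefficients of each copy be admissible. These are at most $C\varepsilon|\mathcal H_N|$ linear conditions on $z$. Let $\alpha(z)$ collect the weights of all copies, and let $F_z$ be the sum of their functions $F_\alpha$. Since cells have volume $2^{-L}$, we have $|\alpha(z)|^2\le C\varepsilon^{-2}N|z|^2$.

Extend the error map of each copy to all coefficients by first projecting onto its admissible subspace. Its norm is still at most $1/G$. A unit basis vector of one cell involves at most $J'$ coefficients. Its module and rounding errors therefore total at most
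$$C\varepsilon^{-1}\sqrt{J'}\bigl(1/G+W\sqrt{J/G}\bigr)\le\varepsilon^2,$$
provided that $C_0$ is large.

Together with Step 1, the total error operator has squared Hilbert–Schmidt norm at most $C\varepsilon^3|\mathcal H_N|$. So at most $C\varepsilon|\mathcal H_N|$ of its singular values exceed $\varepsilon$. Removing those directions gives $E$. ∎

## EC.4. Proof of Theorem 2

Let $\varepsilon=(\log\log n)^{-\gamma_1}$, with $\gamma_1$ small. The MSE increases with the noise, so we may take every $\sigma_i^2$ equal to $\sigma^2=v_n(\log n)^{-d}$.

**Step 1: A periodic majorant.** Periodize $k_j^{\rm st}$ with period $1+\varepsilon$. On $[0,1]^2$, the difference between $k_j$ and this periodization has $C^r$ norm at most $C_r\varepsilon^{-r}$. Fix $r\ge s+2$, and extend the difference to a symmetric periodic function with $C^r$ norm at most $\varepsilon^{-C}$.

The Fourier coefficient matrix of this extension is dominated, in the positive semidefinite order, by the diagonal matrix of its absolute row sums. These sums are at most $\varepsilon^{-C}(1+|m|)^{-s-1}$.

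Take tensor products and rescale the period to one. On the design cube, which now fills a fraction $1-O(\varepsilon)$ of $\mathbb T^d$, we obtain $k\preceq k^+$. Here $k^+$ is a stationary kernel whose Fourier coefficients satisfy
$$\lambda^+_{\mathbf m}\le\varepsilon^{-C}\langle\mathbf m\rangle^{-s}\quad\text{for all }\mathbf m,$$
$$\lambda^+_{\mathbf m}\le(1+C\varepsilon)a_1\cdots a_d\langle\mathbf m\rangle^{-s}\quad\text{if all }|m_j|\ge\varepsilon^{-C}.$$

Choose $N$ with $|\mathcal H_N|=(1-3\sqrt\varepsilon+O(\varepsilon))n$. By (3), the remark following it, and partial summation,
$$\sum_{\langle\mathbf m\rangle>N}\lambda^+_{\mathbf m}\le(1+C\sqrt\varepsilon)v_n,\qquad v_n\asymp nN^{-s}.\tag{EC.1}$$

**Step 2: Prediction with a few extra measurements.** Apply Theorem 1 with accuracy $\varepsilon'=\varepsilon^{C_1}$, where $C_1$ is large. Translating the points only changes the phases of $z$. By averaging over translations, we may assume that at most $C\varepsilon n$ points fall outside the cube. Let $\mathcal X$ be the points inside.

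Represent $k^+$ by $\mathsf Y^+=\sum\sqrt{\lambda^+_{\mathbf m}}Z_{\mathbf m}e^{2\pi\mathrm i\mathbf m\cdot\mathbf x}$, with independent standard complex Gaussians $Z_{\mathbf m}$. Put
$$U_{\mathbf m}=\sqrt{\lambda^+_{\mathbf m}}\,Z_{\mathbf m}\prod_{j:\,m_j\ne0}(-2\pi\mathrm im_j).$$
In addition to the data on $\mathcal X$, reveal

- the values at the discarded points,
- the $Z_{\mathbf m}$ with $\langle\mathbf m\rangle\le\varepsilon N$, and
- the sums $\sum z_{\mathbf m}U_{\mathbf m}$ for $z\in E^\perp$.

These amount to at most $r_0=\lceil C\varepsilon n\rceil$ extra linear measurements.

Because $s\ge2$, we have $\mathrm{Var}\,U_{\mathbf m}\le\varepsilon^{-C}N^{2-s}$ whenever $\langle\mathbf m\rangle>\varepsilon N$. For $z\in E$, apply the weights $\alpha(z)$ to the data and integrate by parts. After correcting for the revealed $Z_{\mathbf m}$, we obtain an estimate of $\sum z_{\mathbf m}U_{\mathbf m}$ with error variance at most
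$$\bigl(\varepsilon^{-C}\varepsilon'^2N^{2-s}+\varepsilon'^{-C}N\sigma^2\bigr)|z|^2.$$

At any $\mathbf x$, the part of $\mathsf Y^+(\mathbf x)$ with $\varepsilon N<\langle\mathbf m\rangle\le N$ has the form $\sum z_{\mathbf m}U_{\mathbf m}$ with $|z|^2\le n/(\varepsilon N)^2$. Split this $z$ between $E$ and $E^\perp$. Since $n/N\asymp(\log n)^{d-1}$, this part is estimated with error variance at most $\varepsilon v_n$.

By (EC.1) and the triangle inequality, the conditional variance of $\mathsf Y^+(\mathbf x)$, plus $\sigma^2$, is at most $v:=(1+C\sqrt\varepsilon)v_n$ for every $\mathbf x$.

Let $\Gamma$ be the posterior covariance under $k$, given only the data on $\mathcal X$. Posterior covariances are monotone in the prior kernel. Therefore
$$\Gamma\preceq\Gamma_0+\Gamma_1,\qquad\Gamma_0(\mathbf x,\mathbf x)+\sigma^2\le v,\qquad\mathrm{rank}\,\Gamma_1\le r_0,$$
with $\Gamma_0$ and $\Gamma_1$ positive semidefinite.

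**Step 3: Greedy completion.** Add $n_1=\lceil\sqrt\varepsilon\,n\rceil$ points, each at a maximizer of the current MSE. The design then has at most $n$ points. Let $V_*$ be its maximum MSE.

Let $t_1\ge\dots\ge t_{n_1}$ be the eigenvalues of $\Gamma+\sigma^2\mathrm{Id}$ on the added points. Their product is the product of the successive predictive variances, so $V_*^{n_1}\le\prod_it_i$.

By interlacing, $\sum_{i>r_0}t_i\le n_1v$. Hence $\prod_{i>r_0}t_i\le e^{r_0}v^{n_1-r_0}$.

For the first $r_0$ eigenvalues, use $\Gamma\preceq k^+$ and Hadamard's inequality in the Fourier coordinates. With $\Lambda_0=\varepsilon^{-C}$ and $C$ large,
$$\prod_{i\le r_0}\frac{t_i}{\Lambda_0v}\le\prod_{\mathbf m}\Bigl(1+\frac{n\lambda^+_{\mathbf m}}{\Lambda_0v}\Bigr)\le\prod_{\mathbf m}\bigl(1+(\varepsilon N/\langle\mathbf m\rangle)^s\bigr)\le e^{C\varepsilon n}.$$
It follows that $\log(V_*/v)\le C\sqrt\varepsilon\log(1/\varepsilon)$. The theorem holds with $\gamma=\gamma_1/3$. ∎

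## EC.5. Proof of Theorem 3

Write $\mathsf Y=\sum\sqrt{\lambda_{\mathbf m}}Z_{\mathbf m}\phi_{\mathbf m}$, where
$$\mathbf m\in\{\tfrac12,\tfrac32,\dots\}^d,\qquad\phi_{\mathbf m}=\prod_j\sqrt2\sin(\pi m_jx_j),\qquad\lambda_{\mathbf m}=\pi^{-2d}\langle\mathbf m\rangle^{-2}.$$
For $\beta\in\mathbb R^n$, write $\beta(f)=\sum_i\beta_if(\mathbf x_i)$. Suppose that the integrated MSE is at most $(1+\varepsilon)T_n$.

**Step 1: Many coefficients are well estimated.** Let $\Delta_{\mathbf m}$ be the posterior variance of $Z_{\mathbf m}$. The integrated MSE equals $\sum\lambda_{\mathbf m}\Delta_{\mathbf m}$, and
$$\sum(1-\Delta_{\mathbf m})=\mathrm{tr}\,\mathbf K(\mathbf K+\boldsymbol\Sigma)^{-1}\le n.$$
Hence $\sum(\lambda_{\mathbf m}-\lambda_n)_+\Delta_{\mathbf m}\le\varepsilon T_n$.

Define $N$ by $\lambda_n=\pi^{-2d}(2N)^{-2}$. Then $n\asymp N(\log N)^{d-1}$, and $\sum_{\langle\mathbf m\rangle\le N}\Delta_{\mathbf m}\le C\varepsilon n$.

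For integers $0\le a\le\log_2N$, define the *shell*
$$\mathcal M_a=\{(m_1,\mathbf m'):\ 2^a<m_1<2^{a+1},\quad N2^{-a-2}<\langle\mathbf m'\rangle\le N2^{-a-1}\}.$$
Together the shells contain between $cn$ and $n$ indices.

Let $\beta_{\mathbf m}$ be $\sqrt{\lambda_{\mathbf m}}$ times the optimal weight vector for estimating $Z_{\mathbf m}$. Then
$$\Delta_{\mathbf m}=\sum_{\tilde{\mathbf m}}\frac{\lambda_{\tilde{\mathbf m}}}{\lambda_{\mathbf m}}\bigl(\beta_{\mathbf m}(\phi_{\tilde{\mathbf m}})-\mathbf 1[\tilde{\mathbf m}=\mathbf m]\bigr)^2+\frac{\beta_{\mathbf m}^\top\boldsymbol\Sigma\beta_{\mathbf m}}{\lambda_{\mathbf m}}.\tag{EC.2}$$

**Step 2: Modulation.** Let $p=\lfloor\min(c_0/\sqrt\varepsilon,\log n)\rfloor$, with $c_0$ small. If $p=0$, there is nothing to prove.

For $\mathbf m\in\mathcal M_a$ and $j\in2^{a+2}\{1,\dots,p\}$, define a *feature* $\mathbf f=(m_1+j,\mathbf m')$ of shell $a$. Its weight vector $\beta^{\mathbf f}$ is $\beta_{\mathbf m}$ multiplied pointwise by $\chi_j(\mathbf x)=2\cos(\pi jx_1)$.

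Let $\mathbf g=(\omega,\mathbf m'')$ be a feature of a shell $a'\ge a$. Then
$$\beta^{\mathbf f}(\phi_{\mathbf g})=\beta_{\mathbf m}(\phi_{(\omega+j,\mathbf m'')})\pm\beta_{\mathbf m}(\phi_{(|\omega-j|,\mathbf m'')}).$$
Both indices on the right have product at most $8pN$. Each index arises from a bounded number of $\mathbf g$. The index $\mathbf m$ itself arises only for $\mathbf g=\mathbf f$, because $\omega=j-m_1$ has the wrong residue modulo $2^{a+2}$. So (EC.2) gives
$$\mathcal E_{\mathbf f}:=\sum_{\mathbf g\text{ in shells}\,\ge a}\bigl(\beta^{\mathbf f}(\phi_{\mathbf g})-\mathbf 1[\mathbf g=\mathbf f]\bigr)^2+N^2(\beta^{\mathbf f})^\top\boldsymbol\Sigma\beta^{\mathbf f}\le Cp^2\Delta_{\mathbf m}.$$
If $c_0$ is small, at least $cpn$ features satisfy $\mathcal E_{\mathbf f}\le1/100$.

**Step 3: The budget bound.** Suppose that $B<\infty$. Start from the matrix $\mathbf G=N^2\boldsymbol\Sigma$. Add the matrices $\phi_{\mathbf f}\phi_{\mathbf f}^\top$, evaluated on the design, in order of decreasing shell.

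Each addition multiplies the determinant by
$$1+\phi_{\mathbf f}^\top\mathbf G^{-1}\phi_{\mathbf f}\ \ge\ 1+\frac{\beta^{\mathbf f}(\phi_{\mathbf f})^2}{(\beta^{\mathbf f})^\top\mathbf G\beta^{\mathbf f}},$$
where $\mathbf G$ is the current matrix. This factor is at least $2$ when $\mathcal E_{\mathbf f}\le1/4$.

There are at most $pn$ features, and $\phi_{\mathbf f}^2\le2^d$. The arithmetic–geometric mean inequality gives
$$2^{cpn}\le(1+CpB/N^2)^n.$$
Hence $p\le C\log(2+B\lambda_n)$.

It remains to prove $p\le C\log\log n$. Removing the noise only lowers the MSE, so we now assume $\boldsymbol\Sigma=0$. Integrality will take the place of the noise.

**Step 4: Rational features.** Let $\|f\|_{\mathcal K}=\|\partial_1\cdots\partial_df\|$ be the norm of the reproducing kernel Hilbert space, whose functions vanish on the faces $x_i=0$. The numbers $\beta_{\mathbf m}(f)/\sqrt{\lambda_{\mathbf m}}$ are the orthonormal coefficients of the interpolant of $f$. Interpolation is an orthogonal projection, so
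$$\sum_{\mathbf m\in\mathcal M_a}\beta_{\mathbf m}(f)^2\le CN^{-2}\|f\|_{\mathcal K}^2.\tag{EC.3}$$

Put $U=\lceil(\log n)^{d+6}\rceil$ and $U_1=U^{2d+3}$. Group the features of each shell by the dyadic ranges $2^{l_i-1}\le g_i<2^{l_i}$ of their entries. For each group, take the tensor hat functions $\psi$ on the grid with spacings $1/\nu_i$, where $\nu_i=U2^{l_i}$, at the nodes with positive coordinates. Their number $\nu=\prod\nu_i$ satisfies $cN\le\nu\le CU^dpN$.

Modify each hat as follows. If its support contains more than $U_1$ design points, set $\tilde\psi=0$. This affects at most $Cn/U_1$ hats in the group.

Otherwise, consider each one-dimensional factor of $\psi$. List its values at those design points, together with $0$. Let $\pi_0$ be the piecewise linear map that fixes $0$, shortens each gap in the list to the nearest smaller or equal multiple of $U_1^{-2}$, and has slope one afterwards. Then $0\le\pi_0'\le1$ and $\int_0^1|\pi_0'-1|\le1/U_1$. Compose the factor with $\pi_0$. The resulting product $\tilde\psi$ takes values in $Q^{-1}\mathbb Z$ on the design, where $Q=U_1^{2d}$.

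Let $\chi_j$ be a modulation from the same shell or a lower one. Then $|\chi_j'|\le Cp2^{l_1}$. The product rule gives
$$\|\chi_j\psi\|_{\mathcal K}^2+\|\chi_j\tilde\psi\|_{\mathcal K}^2\le Cp^2\nu,$$
and, for the hats that were not set to zero,
$$\|\chi_j(\tilde\psi-\psi)\|_{\mathcal K}^2\le Cp^2\nu/U_1.$$

Let $\tilde\phi_{\mathbf g}$ be the multilinear interpolant of $\phi_{\mathbf g}$ on the grid, with each $\psi$ replaced by $\tilde\psi$. In one dimension, interpolation changes the function by $O(U^{-2})$ and its derivative by $O(g_i/U)$. The hats have bounded overlap. Therefore
$$\|\chi_j(\tilde\phi_{\mathbf g}-\phi_{\mathbf g})\|_{\mathcal K}^2\le\frac{Cp^4N^2}{U^2}+\frac{Cp^2\nu(\nu+n)}{U_1}\le\frac{Cp^4N^2}{U^2}.$$

Put $\tau=N/U_1$. Apply (EC.3) for each of the $O(p\log n)$ pairs $(a,j)$. There are at most $pn$ features and $O((\log n)^d)$ groups, so
$$\sum_{\mathbf f}\Bigl[\sum_{\mathbf g}\beta^{\mathbf f}(\tilde\phi_{\mathbf g}-\phi_{\mathbf g})^2+\tau\sum_{\tilde\psi}\beta^{\mathbf f}(\tilde\psi)^2\Bigr]=o(pn).$$
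The inner sums run over the shells at or above that of $\mathbf f$. Consequently, at least $cpn$ features have both $\mathcal E_{\mathbf f}$ and the bracket at most $1/100$. Call these features *good*.

**Step 5: An integer determinant.** Start from the zero matrix and take the shells in decreasing order. For each shell, first add all matrices $\tau\tilde\psi\tilde\psi^\top$, and then all matrices $\tilde\phi_{\mathbf f}\tilde\phi_{\mathbf f}^\top$. We track the product of the nonzero eigenvalues.

A vector inside the current range cannot decrease this product. Every $\tilde\phi_{\mathbf f}$ is such a vector. By the inequality of Step 3, each good feature at least doubles the product.

A vector outside the current range multiplies the product by its squared distance from that range. All such vectors lie in $(\sqrt\tau/Q)\mathbb Z^n$. The product of their squared distances is their Gram determinant. It is at least $(\tau/Q^2)^r$, where $r\le n$ is the final rank.

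The final trace is at most $Cpn^2$. Hence
$$2^{cpn}\le(1+CpnQ^2/\tau)^n\le(\log n)^{Cn}.$$
Thus $p\le C\log\log n$. Combining this with Step 3 and the definition of $p$ proves the theorem. ∎

## EC.6. Proof of Proposition 1

On a truncated sparse grid, the posterior variance is the sum of the variances of the omitted hierarchical basis terms (Ding and Zhang 2020, e-companion).

For the bridge kernel, level $i\ge0$ has $2^i\binom{i+d-1}{d-1}$ terms, each with integrated variance $12^{-d}4^{-i}$. Suppose that the design contains all levels below $\ell$ and a fraction $t\in[0,1)$ of level $\ell$. With $b_\ell=\ell^{d-1}/(d-1)!$,
$$n\sim(1+t)2^\ell b_\ell,\qquad\int\mathrm{MSE}\sim(2-t)12^{-d}2^{-\ell}b_\ell,\qquad\ell\sim\log_2n.$$
The minimum of $(1+t)(2-t)$ is $2$, attained at $t=0$. Dividing by $v_n=\pi^{-2d}(\log n)^{2(d-1)}/(((d-1)!)^2n)$ gives the claim. ∎
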